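\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SB}{\mathrm{SB}}

\title{\Large\bf Robust contracts under competition, adverse selection and moral hazard: when linear menus are optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CARA agent with privately known productivity controls the drift of a Brownian output process. The principal does not know how costly it is for her to depart from her planned effort, and he maximises his worst-case profit over all menus of path-dependent contracts. We assume a log-concave type density, bounded effort, a convex and log-concave marginal cost, and a bounded but sufficiently rich set of adjustment costs. We solve the problem for a class of type-dependent reservation utilities that includes those generated by a rival's linear menu. Either a linear menu is exactly optimal, or no optimum exists and the value is approached by contracts that are linear apart from a rarely triggered penalty. In a Hotelling duopoly we construct $\eps$-equilibria whose limiting bonus rates never exceed the second best and whose limiting surplus is nondecreasing in the intensity of competition. Uncertainty about adjustment costs is needed for linearity. For quadratic costs and a constant reservation utility we determine exactly how much.
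\end{abstract}

\section{Introduction}

This paper determines when linear contracts are optimal under moral hazard, private information and competition, for a principal who is unsure how easily a risk-averse agent can revise her effort. Models of competition for talent commonly restrict attention to linear pay. For example, \citet{BT} find, with two types and two tasks, that strong competition drives bonus rates above their efficient level and lowers welfare. One would like to know whether the restriction can be justified, and whether such conclusions survive without it.

Under moral hazard alone, the justification is the theorem of \citet{HM}. With private information and a risk-neutral agent, it goes back to \citet{LT}. For a risk-averse agent, linearity is asserted by \citet{Sung} for contracts on terminal output, and by \citet{Packham} for path-dependent contracts, two types and type-dependent reservation utilities. The general treatments of two-type screening by \citet{CWY} and \citet{AEH} lead instead to control problems in the promised utilities of both types.

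With Packham's technology and a continuum of types, linear menus can in fact be improved upon (Theorem~\ref{thm:sharp}). The information rent is an average of future incentives weighted by marginal utility, an effect familiar from \citet{GP}. The principal therefore gains by weakening incentives after bad outcomes. But suppose that effort is partly fixed in advance. That part responds to the same weighted average, which gives the principal a reason to strengthen incentives after bad outcomes, as in \citet{Mirrlees}. Our main step, Proposition~\ref{prop:key}, constructs adjustment costs at which these two motives cancel. The resulting bound on profit holds for every menu of path-dependent contracts, however far from linear.

Linear contracts perform equally well under all adjustment costs, so this bound leads to the solution of the max-min problem (Theorem~\ref{thm:main}). A linear menu is exactly optimal unless matching the agents' outside options calls for bonus rates above the second best. In that case the principal does better to stop at the second-best rate and to deter imitation by a penalty on very low output. Theorem~\ref{thm:comp} makes the outside options endogenous. In the equilibrium outcome that it constructs, competition raises bonus rates to the second best and no further. Theorem~\ref{thm:sharp} shows how much uncertainty about adjustment costs is required.

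Max-min foundations for simple contracts were given by \citet{Chassang}, \citet{Garrett} and \citet{Carroll15}, whose main results concern risk-neutral agents. As in \citet{Carroll17}, we prove optimality by exhibiting one worst-case joint distribution of the agent's characteristics. The use of rare, severe penalties is due to \citet{Mirrlees}. Here they sort agents, and they do so even though agents react to output continuously. Our theorems require a type density, and the penalties rely on a uniform bound on effort. We make no claim about the two-type case in which the high type wishes to imitate, and we do not examine the argument of \citet{Sung}, whose assumptions differ from ours.

\section{The model}

A risk-neutral principal hires an agent with utility $U(x)=1-\e^{-\rho x}$, $\rho>0$, for the period $[0,1]$. The agent's productivity $\theta\in\Theta=[\theta_0,\theta_1]$, where $0<\theta_0<\theta_1$, is private information. Her hidden effort $\mu_t\in[0,\bar\mu]$ has flow cost $c(\mu_t)$ and generates the output
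\[
 \dd Z_t=\theta\mu_t\,\dd t+\sigma\,\dd W_t,\qquad Z_0=0,\quad\sigma>0 .
\]
We write $R=\rho\sigma^2$. The following assumption is in force throughout.

\begin{assumption}\label{ass:basic}
The type has distribution function $F$ with a positive, log-concave $C^1$ density $f$ on $\Theta$. The cost $c$ is $C^2$ on $[0,\bar\mu]$ and $C^3$ on $(0,\bar\mu]$, with $c(0)=c'(0)=0$ and $c'(\bar\mu)\ge\theta_1$. On $(0,\bar\mu]$, the marginal cost $c'$ is positive, convex and log-concave.
\end{assumption}

For large enough $\bar\mu$ this covers $c(\mu)=\mu^q/q$ for every $q\ge2$. The assumption implies $c''>0$ on $(0,\bar\mu]$.

On signing a contract, the agent privately makes a \emph{plan} $a\in[0,\bar\mu]$. She then bears an additional flow cost $\psi(a,\mu_t)$. The \emph{adjustment cost} $\psi$ is continuous and nonnegative, with $\psi(a,a)=0$. The agent knows $\psi$. The principal knows only that it belongs to a given nonempty, uniformly bounded set $\Psi$. The technology of \citet{Packham} corresponds to $\Psi=\{0\}$.

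It is convenient to use the planned drift $x=\theta a$ and the actual drift $y_t=\theta\mu_t$, and to put
\[
 C(\theta,y)=c(y/\theta),\qquad L(x,y)=C(\theta,y)+\psi(x/\theta,y/\theta).
\]
A \emph{contract} is a Borel functional $S$ of $(Z_t)_{0\le t\le1}$ such that $S$ and $\e^{-\rho S}$ are square integrable when $Z=\sigma W$. A \emph{response} consists of a number $x$ and a progressively measurable process $y$, both with values in $[0,\theta\bar\mu]$. It may be defined on any filtered probability space that satisfies the usual conditions and carries the Brownian motion $W$. Its certainty equivalent is
\[
 -\frac1\rho\ln\E\exp\Big(-\rho\Big(S-\int_0^1L(x,y_t)\,\dd t\Big)\Big).
\]
The \emph{value} of $S$ to the agent is the supremum of this expression over responses. The letter $M$ denotes finite constants that may change from line to line.

\section{The principal's problem}

Let $u(\theta)$ be the certainty equivalent of the outside option of type $\theta$.

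\begin{problem}\label{problem}
Choose a menu of contracts and, for each $(\theta,\psi)\in\Theta\times\Psi$, a contract $S$ from the menu and a response, so as to maximise
\begin{equation}\label{eq:guarantee}
 \int_\Theta\inf_{\psi\in\Psi}\pi(\theta,\psi)\,f(\theta)\,\dd\theta,\qquad\text{where }\pi(\theta,\psi)=\E[Z_1-S],
\end{equation}
subject to the following constraints for all $(\theta,\psi)$:
\begin{enumerate}[(1)]
\item the contract and the response maximise the agent's certainty equivalent;\hfill(ICC)
\item this maximum, denoted by $w(\theta,\psi)$, is at least $u(\theta)$.\hfill(PC)
\end{enumerate}
\end{problem}

We call \eqref{eq:guarantee} the \emph{guarantee} of the menu, and read it as a lower integral if the integrand is not measurable. The principal thus knows the distribution of productivity, but not how adjustment costs are associated with it. He is free to screen on both characteristics. Constraint (ICC) lets him break ties, but the menus we construct work under every tie-breaking rule.

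Some notation for linear contracts is needed. Let $y^\circ(\theta,\beta)$ maximise $\beta y-C(\theta,y)$ over $[0,\theta\bar\mu]$, and set
\begin{align*}
 h(\theta,\beta)&=\beta y^\circ-C(\theta,y^\circ)-\tfrac R2\beta^2,
 &r(\theta,\beta)&=h_\theta(\theta,\beta)=\beta y^\circ/\theta,\\
 s(\theta,y)&=y-C(\theta,y)-\tfrac R2C_y(\theta,y)^2,
 &g(\theta,y)&=-C_\theta(\theta,y)=yC_y(\theta,y)/\theta .
\end{align*}
For $0\le\beta\le1$ we have $C_y(\theta,y^\circ)=\beta$ and $r(\theta,\beta)=g(\theta,y^\circ)$. Thus $s$ is the surplus and $g$ the marginal information rent when a linear contract induces the drift $y$. The function $r$ is strictly increasing in $\beta\ge0$. Since $c'''\ge0$, $s$ is strictly concave in $y$, and $g$ is convex and strictly increasing in $y$.

For $\eta\ge0$, let $B(\theta,\eta)$ be the value of $C_y$ at the maximiser of $s(\theta,\cdot)-\eta g(\theta,\cdot)$. The second-best slope of \citet{HM} is $\beta^{\SB}(\theta)=B(\theta,0)$, with surplus $s^{\SB}(\theta)=\max_y s(\theta,y)$.

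\begin{lemma}\label{lem:B}
The maximum of $s-\eta g$ is positive and is attained in the interior. The function $B$ is $C^1$, takes values in $(0,1)$, and satisfies $B_\theta>0$ and $B_\eta<0$.
\end{lemma}

\begin{proof}
At $y=0$ the function $s-\eta g$ vanishes and has derivative $1$. Its derivative is negative wherever $C_y\ge1$, in particular at $\theta\bar\mu$. In terms of $\mu=y/\theta$, the first-order condition is
\[
 \theta=c'+Rc'c''/\theta^2+\eta(c'+\mu c'')/\theta .
\]
By the implicit function theorem, $\mu_\theta>0$ and $\mu_\eta<0$. Hence $B=c'(\mu)/\theta$ has $B_\eta<0$. Eliminating $\theta$ gives
\[
 \frac1B=1+RB^2\frac{c''}{(c')^2}+\eta B\Big(\frac1{c'}+\frac\mu{c'}\,\frac{c''}{c'}\Big).
\]
The functions $c''/c'$, $\mu/c'$ and $1/c'$ are nonincreasing, and $c''/(c')^2$ has a strictly negative derivative. So $\mu_\theta>0$ implies $B_\theta>0$.
\end{proof}

\begin{assumption}\label{ass:u}
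The function $u$ is Lipschitz, with $u'=r(\theta,\beta^u(\theta))$ a.e.\ for some $\beta^u\ge0$ such that $\min(\beta^u,\beta^{\SB})$ is nondecreasing.
\end{assumption}

This holds if $u$ is constant. It holds if $u$ is what agents obtain from a rival's menu of linear contracts with bounded nonnegative slopes, because higher types choose higher slopes. It also holds if a rival offers $s^{\SB}$ minus a constant, because $s_\theta=g+RC_yg_y\ge g$.

Finally, define the one-parameter family
\[
 \psi_k(a,\mu)=\int_a^\mu(\mu-v)\big(k-c''(v)\big)^+\dd v,\qquad k\ge0 .
\]
Adding $\psi_k$ raises the curvature of the agent's cost from $c''$ to $\max(c'',k)$. For $c(\mu)=\mu^2/2$ it is the usual quadratic adjustment cost $\frac12(k-1)^+(\mu-a)^2$. Put $\beta_0=B(\theta_0,1/f(\theta_0))$. We call $\Psi$ \emph{rich} if it contains $\psi_k$ for all $0\le k\le\theta_1^2(1-\beta_0)/(R\beta_0)$.

\section{The agent's choice of plan and drift}

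The first result is a version of the representation in \citet{HM} and \citet{SS}.

\begin{proposition}\label{prop:rep}
For every agent and every contract $S$, an optimal response exists. Let $(x,y)$ be any optimal response, with certainty equivalent $w$. There is a process $b$ with $\E\int_0^1b_t^2\,\dd t<\infty$ such that $y_t$ maximises $y\mapsto b_ty-L(x,y)$ almost everywhere, and
\begin{equation}\label{eq:rep}
 S=w+\int_0^1\Big(L(x,y_t)+\frac R2b_t^2\Big)\dd t+\sigma\int_0^1b_t\,\dd W_t .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x$. Under the law of $\sigma W$, consider the backward equation
\[
 X_t=\e^{-\rho S}+\int_t^1\min_{y}\{\rho L(x,y)X_v+y\zeta_v\}\,\dd v-\int_t^1\zeta_v\,\dd Z_v .
\]
Its generator is Lipschitz and its terminal value is square integrable. It therefore has a unique square-integrable solution, and $X_0$ is continuous in $x$ and in the terminal value in $L^2$ \citep[Theorem 2.1 and Proposition 2.1]{EPQ}.

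Take any response with plan $x$. The drift of $Z$ can be removed by a change of measure whose density and inverse density have all moments. So the equation also holds under this response, and $\E(\int_0^1\zeta_t^2\dd t)^{1/2}<\infty$. By It\^o's formula, $N_t=X_t\exp(\rho\int_0^tL(x,y_v)\dd v)$ is a submartingale. It is a martingale exactly when $y_t$ attains the minimum a.e. Measurable selection and Girsanov's theorem provide such a response. Hence $X>0$, and $X_0$ is the least possible value of $\E N_1$. Minimising $X_0$ over $x$ proves existence.

For an optimal response put $b=-\zeta/(\rho X)$. The minimum condition becomes the stated maximum condition, and $\dd N_t=-\rho\sigma b_tN_t\,\dd W_t$. Taking logarithms gives \eqref{eq:rep}. For a localising sequence $T_n$, Jensen's inequality yields
$\frac12\rho R\,\E\int_0^{T_n}b_t^2\,\dd t=\E\ln(N_0/N_{T_n})\le\E\ln(N_0/N_1)<\infty$.
\end{proof}

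It follows that profit and certainty equivalent add up to
\begin{equation}\label{eq:surplus}
 \pi+w=\E\int_0^1\Big(y_t-L(x,y_t)-\frac R2b_t^2\Big)\dd t .
\end{equation}
We write $\Q$ for the measure with density $N_1/N_0$. It weights outcomes by the agent's marginal utility, and under it $Z$ has drift $y_t-Rb_t$.

Next consider a linear contract $\ell=\alpha+\beta Z_1$. With $y^\circ=y^\circ(\theta,\beta)$, define the \emph{regret} of a response by
\begin{equation}\label{eq:regret}
 \Delta=\int_0^1\big(L(x,y_t)-C(\theta,y^\circ)-\beta(y_t-y^\circ)\big)\dd t\ \ge0 .
\end{equation}
Let $\tilde\E$ denote expectation with density $\exp(-\rho\sigma\beta W_1-\frac12\rho R\beta^2)$.

\begin{lemma}\label{lem:linear}
For every $\psi$, the value of $\ell$ is $v=\alpha+h(\theta,\beta)$, and every optimal response yields the profit $s(\theta,y^\circ)-v$ if $0\le\beta\le1$. For $\beta$ in a compact subset of $(0,1]$ and $\delta\le1$, the following hold uniformly in $(\theta,\psi)$.
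\begin{enumerate}[(a)]
\item A response to $\ell$ with certainty equivalent at least $v-\delta$ has $\E\int_0^1|y_t-y^\circ|\,\dd t\le M\sqrt\delta$.
\item If $\xi$ is a functional of $Z$ with $|\xi|\le\delta$, the value of $\ell+\xi$ is $v+\E^\circ\xi+O(\delta^2)$, where $Z$ has constant drift $y^\circ-R\beta$ under $\E^\circ$. Optimal responses to $\ell+\xi$ have $\tilde\E\Delta=O(\delta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By direct substitution, a response to $\ell+\xi$ has certainty equivalent
\begin{equation}\label{eq:ce}
 v-\rho^{-1}\ln\tilde\E\,\e^{\rho(\Delta-\xi)}\ \le\ v+\tilde\E\xi-\tilde\E\Delta .
\end{equation}
For $\xi=0$ the optimal responses are those with $\Delta=0$. They have $y_t=y^\circ$, which gives the first claim. For $\beta$ in a compact subset of $(0,1]$, $C_{yy}$ is bounded away from zero near $y^\circ$, so $\int_0^1(y_t-y^\circ)^2\dd t\le M\Delta$. Part (a) follows from \eqref{eq:ce} and the Cauchy--Schwarz inequality.

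For (b), the response $x=y_t=y^\circ$ gives at least $v+\E^\circ\xi-\rho\delta^2/2$, by Hoeffding's lemma. For any response, $Z$ has drift $y_t-R\beta$ under $\tilde\E$. Its law therefore has relative entropy at most $M\tilde\E\Delta$ with respect to its law under $\E^\circ$. Pinsker's inequality gives $\tilde\E\xi\le\E^\circ\xi+M\delta(\tilde\E\Delta)^{1/2}$. Inserting this in \eqref{eq:ce} proves both assertions.
\end{proof}

The minimum of two linear contracts will be called a \emph{kinked} contract. A remote kink deters all types below a chosen threshold and has almost no effect on those above it.

\begin{lemma}\label{lem:kink}
Fix a linear contract $\ell$, a number $\hat\theta$ and $\delta>0$. Put $\ell^n=n(Z_1-\hat\theta\bar\mu)+\frac R2n^2$. As $n\to\infty$, the value of $\min(\ell,\ell^n)$ tends to $-\infty$ for $\theta\le\hat\theta-\delta$, and to the value of $\ell$ for $\theta\ge\hat\theta+\delta$. Both limits are uniform in $\theta$ and $\psi\in\Psi$.
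\end{lemma}

\begin{proof}
By Lemma~\ref{lem:linear}, the value of $\ell^n$ is at most $n(\theta-\hat\theta)\bar\mu$. This proves the first claim.

For the second, let $T=\inf\{t:\sigma W_t\le-A\}\wedge1$, where $A>0$. Let the agent plan $y^\circ$, choose $y^\circ$ until $T$, and exert maximal effort afterwards. Her costs are uniformly bounded. As $A\to\infty$ the probability of $\{T<1\}$ vanishes, so her expected utility from $\ell$ converges uniformly to its optimal value. Since $\e^{-\rho\min(\ell,\ell^n)}\le\e^{-\rho\ell}+\e^{-\rho\ell^n}$, it suffices to show that $\E\,\e^{-\rho\ell^n}\to0$ uniformly for fixed $A$.

Put $\bar y=\theta_1\bar\mu$. From $Z_1\ge\sigma W_1+\theta\bar\mu-\bar yT$ we obtain
\[
 \E\,\e^{-\rho\ell^n}\le\e^{-\rho n\delta\bar\mu}\,\hat\E\,\e^{\rho n\bar yT},
\]
where $\sigma W$ has drift $-Rn$ under $\hat\E$. Under $\hat\E$ the process
$\exp\big(2\bar yW_t/\sigma+(2\rho n\bar y-2\bar y^2/\sigma^2)t\big)$ is a martingale. For $n\ge2\bar y/R$ the coefficient of $t$ is at least $\rho n\bar y$. Optional stopping and $\sigma W_T\ge-A$ then give $\hat\E\,\e^{\rho n\bar yT}\le\e^{2\bar yA/\sigma^2}$, which does not depend on $n$.
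\end{proof}

We come to the main step. Given a function $\eta:\Theta\to[0,\infty)$, write
\begin{equation}\label{eq:star}
\begin{gathered}
 \beta^\star(\theta)=B(\theta,\eta(\theta)),\qquad y^\star=y^\circ(\theta,\beta^\star),\qquad s^\star=s(\theta,y^\star),\qquad g^\star=g(\theta,y^\star),\\
 \kappa(\theta)=\frac{1-\beta^\star(\theta)}{R\beta^\star(\theta)},\qquad\psi^\star_\theta=\psi_{\theta^2\kappa(\theta)} .
\end{gathered}
\end{equation}
The first-order condition $s_y=\eta g_y$ at $y^\star$ then reads
\begin{equation}\label{eq:foc}
 R\beta^\star\big(\kappa-C_{yy}(\theta,y^\star)\big)=\eta\,g_y(\theta,y^\star)\ge0 .
\end{equation}

\begin{proposition}\label{prop:key}
Suppose that $\beta^\star$ is nondecreasing and that each type $\theta$ has adjustment cost $\psi^\star_\theta$. Take any menu from which every type makes an optimal choice, with certainty equivalent $w(\theta)$ and profit $\pi(\theta)$. Then $w$ is nondecreasing, and for almost every $\theta$,
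\begin{equation}\label{eq:key}
 \pi(\theta)\le P(\theta):=s^\star(\theta)-w(\theta)+\eta(\theta)\big(w'(\theta)-g^\star(\theta)\big).
\end{equation}
Moreover, if $S$ is the contract chosen by $\theta$ and $d=P(\theta)-\pi(\theta)$, then
\begin{equation}\label{eq:stable}
 \E\big|S-\big(w(\theta)-h(\theta,\beta^\star)+\beta^\star Z_1\big)\big|\le M(d+\sqrt d),
\end{equation}
where $M$ depends only on $\rho$ and $\sigma$.
\end{proposition}

\begin{proof}
Fix $\theta$ and her response $(x,y)$. The function $\varphi(v)=(\kappa(\theta)-C_{yy}(\theta,v))^+$ is continuous and nonincreasing. By Taylor's formula, her flow cost is
\begin{align}
 L_\theta(x,y)&=C(\theta,y)+\int_x^y(y-v)\varphi(v)\,\dd v\notag\\
 &=C(\theta,x)+C_y(\theta,x)(y-x)+\int_x^y(y-v)\max\{\kappa(\theta),C_{yy}(\theta,v)\}\,\dd v.\label{eq:taylor}
\end{align}

\emph{Step 1: the plan.} We show that one may take
\begin{equation}\label{eq:plan}
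 x=\bar x:=\E^\Q\int_0^1y_t\,\dd t .
\end{equation}
This is a form of the fact that means minimise Bregman losses \citep{BGW}. Hold the process $y$ fixed, and let $N(x')=\exp(-\rho(S-\int_0^1L_\theta(x',y_t)\dd t))$. The plan $x$ minimises $\E N(x')$, whose derivative is
\[
 \rho\,\varphi(x')\,\E\Big[N(x')\Big(x'-\int_0^1y_t\,\dd t\Big)\Big].
\]
If $\varphi(x)>0$ and $x\ne\bar x$, a small move towards $\bar x$ is an improvement, so $x=\bar x$. Otherwise $x$ lies in the upper interval $I=\{\varphi=0\}$, and all plans in $I$ have the same cost function. Then $\bar x\in I$, for if not, the derivative would be positive immediately to the left of $I$. So replacing $x$ by $\bar x$ changes nothing.

\emph{Step 2: the rent.} Let $\theta'>\theta$. Both $\kappa$ and $C_{yy}(\cdot,v)$ are nonincreasing in the type. Hence \eqref{eq:taylor} gives
\[
 L_\theta(x,y)-L_{\theta'}(x,y)\ge C(\theta,x)-C(\theta',x)+\big(C_y(\theta,x)-C_y(\theta',x)\big)(y-x).
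\]
Type $\theta'$ can choose the same contract, planned drift and drift process as $\theta$. Therefore
\[
 \e^{-\rho w(\theta')}\le\e^{-\rho w(\theta)}\,\E^\Q\exp\Big(-\rho\int_0^1(L_\theta-L_{\theta'})(x,y_t)\,\dd t\Big).
\]
By \eqref{eq:plan}, the bounded variable $\int_0^1(y_t-x)\dd t$ has $\Q$-mean zero. Hoeffding's lemma gives
\[
 w(\theta')-w(\theta)\ge C(\theta,x)-C(\theta',x)-M(\theta'-\theta)^2\ge-M(\theta'-\theta)^2,
\]
with $M$ independent of the two types. Summing over fine partitions shows that $w$ is nondecreasing. At every interior point of differentiability, the first inequality yields
\begin{equation}\label{eq:rent}
 w'(\theta)\ge g(\theta,x).
\end{equation}

\emph{Step 3: the surplus.} Let $p_t=\partial_yL_\theta(x,y_t)$. Then
\begin{equation}\label{eq:p}
 p_t-\beta^\star=\int_{y^\star}^{y_t}\max\{\kappa,C_{yy}(\theta,v)\}\,\dd v-\int_{y^\star}^x\varphi(v)\,\dd v
 \ \ge\ \kappa(y_t-y^\star)-\varphi(y^\star)(x-y^\star).
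\end{equation}
Indeed, the first integrand is nondecreasing and equals $\kappa$ at $y^\star$ by \eqref{eq:foc}, while the second is nonincreasing. By Proposition~\ref{prop:rep}, either $b_t\ge p_t$, or $y_t=0$ and hence $p_t\le0$. In both cases
\begin{equation}\label{eq:b}
 b_t^2\ge(\beta^\star)^2+2\beta^\star(p_t-\beta^\star)+\tfrac12(b_t-\beta^\star)^2 .
\end{equation}
In the first case this follows by expanding $b_t^2$ around $\beta^\star$. In the second it follows from $\frac12(b_t-\beta^\star)^2\le b_t^2+(\beta^\star)^2$.

Let $\Delta$ be the regret \eqref{eq:regret} for the slope $\beta^\star$, and put $d_0=\E\Delta+\frac R4\E\int_0^1(b_t-\beta^\star)^2\dd t\ge0$. Inserting \eqref{eq:p} and \eqref{eq:b} in \eqref{eq:surplus} gives
\[
 \pi+w\le s^\star+(1-\beta^\star-R\beta^\star\kappa)\,\E\int_0^1(y_t-y^\star)\,\dd t+R\beta^\star\varphi(y^\star)(x-y^\star)-d_0 .
\]
The coefficient of the expectation vanishes by the definition of $\kappa$. By \eqref{eq:foc}, convexity of $g$ and \eqref{eq:rent},
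\[
 R\beta^\star\varphi(y^\star)(x-y^\star)=\eta g_y(\theta,y^\star)(x-y^\star)\le\eta\big(g(\theta,x)-g^\star\big)\le\eta(w'-g^\star).
\]
Thus $\pi\le P-d_0$, which proves \eqref{eq:key}. By \eqref{eq:rep}, the difference inside \eqref{eq:stable} equals
\[
 \Delta+\frac R2\int_0^1\big(b_t^2-(\beta^\star)^2\big)\dd t+\sigma\int_0^1(b_t-\beta^\star)\,\dd W_t .
\]
Its $L^1$ norm is at most $M(d_0+\sqrt{d_0})$, and $d_0\le d$.
\end{proof}

\section{Optimal contracts}

We first describe what the principal can guarantee. A menu \emph{implements} a pair of functions $(\beta,w)$ \emph{within} $\eps$ if, for every $(\theta,\psi)\in\Theta\times\Psi$ and every optimal choice,
\[
 w(\theta)\le w(\theta,\psi)\le w(\theta)+\eps,\qquad
 \pi(\theta,\psi)\ge s\big(\theta,y^\circ(\theta,\beta(\theta))\big)-w(\theta)-\eps,
\]
and the chosen contract agrees, with probability at least $1-\eps$, with a linear contract whose slope is within $\eps$ of $\beta(\theta)$. The \emph{linear menu of} $(\beta,w)$ consists of the contracts
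\[
 \ell_\vartheta=w(\vartheta)-h(\vartheta,\beta(\vartheta))+\beta(\vartheta)Z_1,\qquad\vartheta\in\Theta .
\]

\begin{proposition}\label{prop:impl}
Let $\beta:\Theta\to(0,1]$ be continuous and nondecreasing, and let $w$ be Lipschitz with $w'\ge r(\theta,\beta(\theta))$ a.e. For every $\eps>0$, some finite menu of kinked contracts implements $(\beta,w)$ within $\eps$. If $w'=r(\theta,\beta(\theta))$ a.e., the linear menu implements $(\beta,w)$ exactly.
\end{proposition}

\begin{proof}
The value of $\ell_\vartheta$ to type $\theta$ is $v(\theta,\vartheta)=w(\vartheta)+\int_\vartheta^\theta r(t,\beta(\vartheta))\,\dd t$. For $\theta\ge\vartheta$,
\begin{equation}\label{eq:J}
 w(\theta)-v(\theta,\vartheta)\ge J(\theta,\vartheta):=\int_\vartheta^\theta\big(r(t,\beta(t))-r(t,\beta(\vartheta))\big)\dd t .
\end{equation}
The function $J$ is continuous and nonnegative on $\Theta^2$, and vanishes only where $\beta(\theta)=\beta(\vartheta)$. If $w'=r$, then \eqref{eq:J} is an equality for all pairs, which proves the last claim.

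For the first claim, take a grid with spacing $\delta$ starting at $\theta_0$, and let $A$ be the Lipschitz constant of $w$ plus one. For each grid point $\vartheta$, offer $\min(\ell_\vartheta+A\delta,\ell^n)$ with threshold $\hat\theta=\vartheta-\delta$. By Lemma~\ref{lem:kink}, for large $n$ the kink costs types $\theta\ge\vartheta$ at most $\delta$, while types $\theta\le\vartheta-2\delta$ value the contract below $\min w$. The kink lies at an output level tending to $-\infty$, so it is reached with uniformly small probability.

By choosing the nearest grid point below her, type $\theta$ obtains at least $w(\theta)$. Any optimal choice $\vartheta$ therefore satisfies $\vartheta<\theta+2\delta$, and by \eqref{eq:J},
\[
 w(\theta)\le w(\theta,\psi)\le v(\theta,\vartheta)+A\delta\le w(\theta)+M\delta .
\]
Hence $J(\theta,\vartheta)\le M\delta$. By compactness, $\beta(\vartheta)-\beta(\theta)\to0$ uniformly as $\delta\to0$. The agent's response is also within $M\delta$ of optimal for $\ell_\vartheta+A\delta$, so Lemma~\ref{lem:linear}(a) applies. Since her pay is at most $\ell_\vartheta+A\delta$, the profit is at least $s(\theta,y^\circ(\theta,\beta(\vartheta)))-w(\theta)-M\sqrt\delta$.
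\end{proof}

The proposition does not require $\Psi$ to be rich. It shows that a continuous schedule of positive slopes can be cut back to $\min(\beta,\beta^{\SB})$ without lowering any agent's utility. The same argument applies to two types with $\psi=0$, when the low type strictly prefers the high type's full-information contract to her own. Kinking that contract approaches the full-information profit, which no linear menu attains. So, with a uniform bound on effort, the linearity claim of \citet{Packham} does not extend to the case in which the low type wishes to imitate.

Proposition~\ref{prop:impl} suggests the deterministic problem
\begin{equation}\label{eq:aux}
 \max_{y,\,w}\int_\Theta\big(s(\theta,y)-w\big)f\,\dd\theta
 \quad\text{subject to}\quad w\ge u,\quad w'\ge g(\theta,y).
\end{equation}
This is a problem of the kind studied by \citet{Jullien}, except that the envelope condition is an inequality. We need the following properties of a solution, in the notation \eqref{eq:star}.

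\begin{proposition}\label{prop:aux}
Under Assumption~\ref{ass:u} there are a Lipschitz function $w^\star\ge u$ and a probability measure $\nu$ on $\{w^\star=u\}$ such that:
\begin{enumerate}[(a)]
\item $\eta(\theta)=(\nu[\theta_0,\theta]-F(\theta))/f(\theta)$ is continuous and nonnegative;
\item $\beta^\star$ is nondecreasing, and $\beta_0\le\beta^\star\le\beta^{\SB}$;
\item with $\Theta^+=\{w^\star=u,\ \beta^u>\beta^{\SB}\}$, we have $(w^\star)'=g^\star$ a.e.\ outside $\Theta^+$, while $(w^\star)'>g^\star$ and $\eta=0$ a.e.\ on $\Theta^+$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $A$ larger than $\max g$ and the Lipschitz constant of $u$, and add the constraint $w'\le A$ to \eqref{eq:aux}. The problem is concave in $(w(\theta_0),w',y)\in\mathbb R\times L^2\times L^2$, and it has a solution by weak compactness. Denote its utility profile by $w^\star$.

The constraint $w-u\ge0$ in $C(\Theta)$ can be satisfied strictly. The Lagrange multiplier theorem for convex programs \citep[Section 8.3]{Luenberger} therefore gives a measure $\nu\ge0$ on $\{w^\star=u\}$ such that the solution maximises $\int(s-w)f\,\dd\theta+\int w\,\dd\nu$ under the remaining constraints. Since $w(\theta_0)$ is free, $\nu$ has mass one, and this expression equals $\int(s-\eta w')f\,\dd\theta$. Thus, almost everywhere, $(w^\star)'=A$ where $\eta<0$, $(w^\star)'\ge g^\star$ where $\eta=0$, and $(w^\star)'=g^\star$ where $\eta>0$.

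The function $\eta$ is right-continuous, with $\eta(\theta_1)=0$. Suppose that $\eta(\theta')<0$, and let $\theta''$ be the first later point with $\eta\ge0$. Then $w^\star-u$ is strictly increasing on $[\theta',\theta'']$, so $\nu(\theta',\theta'']=0$. This forces $\eta(\theta'')<0$, a contradiction. Hence $\eta\ge0$. It follows that $\beta^\star\le\beta^{\SB}$ and that $\nu$ has no atom at $\theta_1$.

Put $\hat\beta=\min(\beta^u,\beta^{\SB})$. Where $\beta^\star>\hat\beta$, we have $\hat\beta=\beta^u$ and so $(w^\star)'>u'$ a.e. Where $\beta^\star<\hat\beta$, we have $\eta>0$ and so $(w^\star)'<u'$ a.e. Since $w^\star\ge u$, every interior point $\theta$ of $\Theta$ with $w^\star(\theta)=u(\theta)$ satisfies
\[
 \beta^\star(\theta-)\le\hat\beta(\theta-)\le\hat\beta(\theta+)\le\beta^\star(\theta+).
\]
But $\eta$ can only jump upwards, so $\beta^\star$ can only jump downwards. All four numbers are therefore equal. Thus $\eta$ is continuous, and $\beta^\star$ agrees at these points with the nondecreasing function $\hat\beta$.

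On a component of $\{w^\star>u\}$, the mass $\nu[\theta_0,\theta]$ is a constant $F(\theta')$ with $\theta'\ge\theta$. There
\[
 \eta(\theta)=\int_0^{\theta'-\theta}\frac{f(\theta+v)}{f(\theta)}\,\dd v,
\]
which is nonincreasing by log-concavity and vanishes at most once. By Lemma~\ref{lem:B}, $\beta^\star$ increases on each component. Being continuous, it is nondecreasing on $\Theta$. Since $\eta(\theta_0)\le1/f(\theta_0)$, we obtain (b).

We have also shown that $(w^\star)'=g^\star$ a.e.\ on $\{w^\star>u\}$. Almost everywhere on $\{w^\star=u\}$ we have $(w^\star)'=r(\theta,\beta^u)$ and $\beta^\star=\min(\beta^u,\beta^{\SB})$. This proves (c).
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:u} hold, and let $\Psi$ be rich. With the notation of Proposition~\ref{prop:aux}, the value of Problem~\ref{problem} is
\[
 V=\int_\Theta(s^\star-w^\star)f\,\dd\theta .
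\]
\begin{enumerate}[(i)]
\item If $\Theta^+$ is a null set, in particular if $\beta^u\le\beta^{\SB}$, the linear menu of $(\beta^\star,w^\star)$ is optimal.
\item If $\Theta^+$ is not null, no menu is optimal. The value is approached by finite menus of kinked contracts that implement $(\beta^\star,w^\star)$ within $\eps$.
\item Every menu with guarantee at least $V-\eps$ is approximately linear in the following sense. There is a function $d\ge0$ with $\int df\,\dd\theta\le\eps$ such that, for almost every $\theta$, the contract chosen by the agent $(\theta,\psi^\star_\theta)$ satisfies \eqref{eq:stable} with $d=d(\theta)$.
\end{enumerate}
\end{theorem}

Richness is used only to ensure that $\psi^\star_\theta\in\Psi$ for all $\theta$. The proof shows that the principal could not earn more than $V$ even if he knew that these were the adjustment costs. In case (i), the linear menu and the profile $\psi^\star$ thus form a saddle point.

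\begin{proof}
By Propositions~\ref{prop:impl} and~\ref{prop:aux}, kinked menus approach $V$, and the linear menu attains $V$ if $\Theta^+$ is null.

Now take any feasible menu. Since $\beta^\star\ge\beta_0$, we have $\psi^\star_\theta\in\Psi$. Apply Proposition~\ref{prop:key} with $w(\theta)=w(\theta,\psi_\theta^\star)$, and put $z=w-w^\star$ and $\lambda=\eta f$. By Proposition~\ref{prop:aux}(c), $P=s^\star-w^\star-z+\eta z'$ a.e. The singular part of $\dd z$ is nonnegative, because $w$ is nondecreasing. The function $\lambda$ is continuous, nonnegative and of bounded variation, with $\lambda(\theta_0)=\nu\{\theta_0\}$ and $\lambda(\theta_1)=0$. Integration by parts gives
\[
 \int\lambda z'\,\dd\theta\le\int\lambda\,\dd z=\int zf\,\dd\theta-\int z\,\dd\nu .
\]
As $\nu$ is carried by $\{w^\star=u\}$, we conclude from (PC) that
\begin{equation}\label{eq:upper}
 \int Pf\,\dd\theta\le V-\int(w-u)\,\dd\nu\le V .
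\end{equation}
Since $\inf_\psi\pi(\theta,\psi)\le\pi(\theta,\psi^\star_\theta)\le P(\theta)$, the value is $V$, and (i) follows.

If the guarantee is at least $V-\eps$, there is a measurable $\underline\pi\le\inf_\psi\pi(\cdot,\psi)$ with $\int\underline\pi f\,\dd\theta\ge V-\eps$. Then (iii) holds with $d=(P-\underline\pi)^+$.

Finally, suppose that a menu attains $V$. By (iii), for almost every $\theta$ the agent $(\theta,\psi^\star_\theta)$ chooses a contract that is almost surely linear with slope $\beta^\star(\theta)$. All responses induce equivalent laws of output, so this contract is linear for the other types as well. By (ICC), the function $w-h(\cdot,\beta^\star(\theta))$ is minimal at $\theta$. Hence $w'=g^\star$ a.e.

On the other hand, \eqref{eq:upper} gives $w=u$ $\nu$-a.e. Almost everywhere on $\Theta^+$ we have $\nu[\theta_0,\theta]=F(\theta)$, so the absolutely continuous part of $\nu$ has density $f>0$ there. Thus $w=w^\star$, and hence $w'=(w^\star)'>g^\star$, a.e.\ on $\Theta^+$. It follows that $\Theta^+$ is null, which proves (ii).
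\end{proof}

\section{Competing principals}

We now derive the outside options from a Hotelling duopoly, as in \citet{RS} and \citet{BT}. Two principals simultaneously offer menus, with choices satisfying (ICC). The agent's location is uniform and independent of $(\theta,\psi)$, and the transport cost is $\tau>0$. A smaller $\tau$ means stronger competition. Not working is worth zero, and this option is available at either end of the line.

If the menus are worth $w_1$ and $w_2$ to an agent, principal $i$ therefore hires her with probability
\[
 q_i=\mathbf 1_{\{w_i\ge0\}}\,D\big(w_i-\max(w_j,0)\big),\qquad
 D(z)=\min\Big\{1,\Big(\frac12+\frac z{2\tau}\Big)^+\Big\}.
\]
His payoff is $\int\inf_\psi(q_i\pi_i)f\,\dd\theta$. A pair of menus is an \emph{$\eps$-equilibrium} if neither principal can gain more than $\eps$ by switching to any other menu of path-dependent contracts.

Let $\mathcal K$ be the set of continuous nonincreasing functions $\eta:\Theta\to[0,1/f(\theta_0)]$. For $\eta\in\mathcal K$, in the notation \eqref{eq:star}, put
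\[
 \Pi_\eta(\theta)=s^\star(\theta)-\int_{\theta_0}^\theta g^\star(v)\,\dd v .
\]

\begin{theorem}\label{thm:comp}
Let Assumption~\ref{ass:basic} hold and let $\Psi$ be rich. For each $\tau>0$ there is exactly one $\eta\in\mathcal K$ with
\begin{equation}\label{eq:fixed}
 \eta(\theta)f(\theta)=\int_\theta^{\theta_1}\Big(1-\frac{\Pi_\eta(v)}\tau\Big)^+f(v)\,\dd v,\qquad\theta\in\Theta .
\end{equation}
For this $\eta$, put $\beta_\tau=\beta^\star$ and $w_\tau=s^\star-\min(\Pi_\eta,\tau)$.
\begin{enumerate}[(i)]
\item For every $\eps>0$ there is a symmetric $\eps$-equilibrium in finite kinked menus that implements $(\beta_\tau,w_\tau)$ within $\eps$.
\item If $\Pi_\eta(\theta_1)\le\tau$, in particular if $\tau\ge s^{\SB}(\theta_1)$, the linear menu of $(\beta_\tau,w_\tau)$ is an exact symmetric equilibrium.
\item For every type, $\beta_\tau\le\beta^{\SB}$, and both $\beta_\tau$ and the surplus $s^\star$ are nonincreasing in $\tau$. Moreover, $\beta_\tau=\beta^{\SB}$ on all of $\Theta$ if and only if $\tau\le s^{\SB}(\theta_0)$.
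\end{enumerate}
\end{theorem}

Uniqueness refers to equation \eqref{eq:fixed}. We do not claim that the game has no other equilibria.

\begin{proof}
\emph{Step 1: existence.} For $\eta\in\mathcal K$, the functions $\beta^\star\ge\beta_0$ and $y^\star$ are continuous and nondecreasing. Recall that $s_\theta\ge g$, $g_\theta\le0$, and $s_y=\eta g_y$ at $y^\star$. The chain rule for continuous functions of bounded variation gives
\[
 \dd\Pi_\eta=(s_\theta-g)\,\dd\theta+\eta g_y\,\dd y^\star\ge0,\qquad
 \dd(\Pi_\eta-\eta g^\star)=(s_\theta-g-\eta g_\theta)\,\dd\theta-g^\star\dd\eta\ge0 .
\]
Since $s^\star-\eta g^\star>0$ at $\theta_0$, we obtain
\begin{equation}\label{eq:Pi}
 \Pi_\eta\text{ is nondecreasing},\qquad\Pi_\eta>\eta g^\star\ge0 .
\end{equation}
Dividing the right side of \eqref{eq:fixed} by $f(\theta)$ defines the map
\[
 (T\eta)(\theta)=\int_0^{\theta_1-\theta}\Big(1-\frac{\Pi_\eta(\theta+v)}\tau\Big)^+\frac{f(\theta+v)}{f(\theta)}\,\dd v .
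\]
By \eqref{eq:Pi} and log-concavity, $T$ maps the closed convex set $\mathcal K$ into itself. It is continuous in the uniform norm, and its range is uniformly Lipschitz. Schauder's theorem gives a solution.

\emph{Step 2: comparison.} Let $\eta_1,\eta_2$ be solutions for $\tau_1\le\tau_2$. Write $\Pi_i=\Pi_{\eta_i}$ and $\lambda_i=\eta_if$. Suppose that $\eta_1>\eta_2$ on a maximal interval with endpoints $\theta'<\theta''$. Then $\eta_1(\theta'')=\eta_2(\theta'')$, and $(\lambda_1-\lambda_2)'$ is negative at points arbitrarily close to $\theta''$. By \eqref{eq:fixed},
\begin{equation}\label{eq:cross}
 \Pi_1(\theta'')/\tau_1\le\Pi_2(\theta'')/\tau_2 .
\end{equation}
Inside the interval we have $g_1^\star<g_2^\star$. If $\theta'=\theta_0$, this gives $\Pi_1(\theta'')>\Pi_2(\theta'')>0$, contradicting \eqref{eq:cross}. If $\theta'>\theta_0$, then $\eta_1(\theta')=\eta_2(\theta')$, and as before $\Pi_1(\theta')/\tau_1\ge\Pi_2(\theta')/\tau_2$. In addition,
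\[
 \Pi_1(\theta'')-\Pi_1(\theta')>\Pi_2(\theta'')-\Pi_2(\theta')\ge0,
\]
which again contradicts \eqref{eq:cross}. Hence $\eta_1\le\eta_2$. This proves uniqueness and the monotonicity in (iii). The function $\eta=0$ solves \eqref{eq:fixed} exactly when $\Pi_0(\theta_0)=s^{\SB}(\theta_0)\ge\tau$, which completes (iii).

\emph{Step 3: deviations.} Put $\pi^\star=\min(\Pi_\eta,\tau)$ and $\lambda=\eta f$, so that $\lambda'=-(1-\pi^\star/\tau)f$. We have
\[
 w_\tau(\theta)=\int_{\theta_0}^\theta g^\star(v)\,\dd v+(\Pi_\eta(\theta)-\tau)^+,
\]
and $\eta=0$ on the upper interval $\{\Pi_\eta\ge\tau\}$. Hence $w_\tau$ is nonnegative and Lipschitz, and $w_\tau'\ge g^\star$, with equality where $\eta>0$. If $\Pi_\eta(\theta_1)\le\tau$, equality holds throughout. So Proposition~\ref{prop:impl} supplies the menus in (i) and (ii). If both principals offer a menu that implements $(\beta_\tau,w_\tau)$ within $\delta\in[0,1]$, each earns at least $\frac12\int\pi^\star f\,\dd\theta-\delta$.

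Let one principal deviate. Apply Proposition~\ref{prop:key} to his new menu, and put $z=w-w_\tau$. His profit from the agent $(\theta,\psi_\theta^\star)$ is at most $P=\pi^\star-z+\eta z'$. Note that $P\ge-w$, since $s^\star>\eta g^\star$ and $w'\ge0$. He hires only on the upper interval $\{w\ge0\}$. There his hiring probability $q$ lies in $[D(z)-\delta/(2\tau),D(z)]$, and it equals $D(z)$ when $z\ge\tau+1$. Thus $qP\le D(z)P+M\delta$, with $M$ independent of the deviation. It remains to prove that
\begin{equation}\label{eq:dev}
 \int_{\theta'}^{\theta_1}D(z)Pf\,\dd\theta\le\frac12\int_\Theta\pi^\star f\,\dd\theta
 \qquad\text{whenever }w(\theta')\ge0 .
\end{equation}

Let $\mathcal D(z)=\int_0^zD(v)\,\dd v$. The function $\mathcal D\circ z$ is the sum of a nondecreasing and a linear function. Integrating $\lambda D(z)z'$ by parts therefore bounds the left side of \eqref{eq:dev} by
\[
 \int_{\theta'}^{\theta_1}G(z)f\,\dd\theta-\lambda(\theta')\mathcal D(z(\theta')),\qquad
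 G(z)=D(z)(\pi^\star-z)+\Big(1-\frac{\pi^\star}\tau\Big)\mathcal D(z).
\]
The derivative $G'$ equals $0$ for $z<-\tau$, equals $-z(\tau+\pi^\star)/(2\tau^2)$ for $|z|<\tau$, and equals $-\pi^\star/\tau$ for $z>\tau$. So $G\le G(0)=\pi^\star/2$.

Next, $z(\theta')\ge-w_\tau(\theta')$ gives $-\mathcal D(z(\theta'))\le w_\tau(\theta')/2$. If $\lambda(\theta')=0$, the boundary term vanishes. Otherwise $\Pi_\eta<\tau$ on $[\theta_0,\theta']$. Since $\lambda$ is nonincreasing, \eqref{eq:Pi} then gives
\[
 \lambda(\theta')w_\tau(\theta')\le\int_{\theta_0}^{\theta'}\lambda g^\star\,\dd\theta\le\int_{\theta_0}^{\theta'}\pi^\star f\,\dd\theta .
\]
This proves \eqref{eq:dev}. Taking $\delta$ small gives (i), and $\delta=0$ gives (ii).
\end{proof}

\section{How much uncertainty is needed}

Let $u\equiv0$. Since $w^\star$ is strictly increasing, $\nu$ is the point mass at $\theta_0$, and $\eta=(1-F)/f$. The linear menu of $(\beta^\star,w^\star)$ is the usual optimal linear menu, and it earns $V$ whatever $\Psi$ is. Define
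\[
 \gamma^\star(\theta)=\theta^2\kappa(\theta)-c''\big(y^\star(\theta)/\theta\big).
\]
By \eqref{eq:foc}, $\gamma^\star$ is positive on $[\theta_0,\theta_1)$.

\begin{theorem}\label{thm:sharp}
Let Assumption~\ref{ass:basic} hold, let $u\equiv0$, and let $\Psi=\{\frac\gamma2(\mu-a)^2:0\le\gamma\le\bar\gamma\}$. If $\bar\gamma<\max\gamma^\star$, and in particular if $\Psi=\{0\}$, some menu of smooth functions of $Z_1$ has a higher guarantee than every linear menu. For $c(\mu)=\mu^2/2$, a linear menu solves Problem~\ref{problem} if and only if
\[
 \bar\gamma\ \ge\ \max_{\theta\in\Theta}\frac{2\theta\,(1-F(\theta))}{\rho\sigma^2f(\theta)} .
\]
\end{theorem}

\begin{proof}
The guarantee of a linear menu does not depend on $\Psi$, so it is at most $V$ by Theorem~\ref{thm:main}. For quadratic $c$, equation \eqref{eq:foc} gives $\gamma^\star=2\theta\eta/R$, and $\psi_\theta^\star=\frac12\gamma^\star(\theta)(\mu-a)^2$. If $\bar\gamma\ge\max\gamma^\star$, these costs belong to $\Psi$, and the proof of Theorem~\ref{thm:main}(i) applies. It remains to exceed $V$, for general $c$, when $\bar\gamma<\max\gamma^\star$.

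By Lemma~\ref{lem:B}, $\beta^\star$ is $C^1$ with positive derivative. Put $m=y^\star-R\beta^\star$. Choose a smooth $\chi\ge0$, not identically zero, with compact support in $\{\gamma^\star>\bar\gamma\}\cap(\theta_0,\theta_1)$. The function $\Phi(z)=1-\e^{\sigma^2/(2R^2)}\cos(z/R)$ satisfies
\begin{equation}\label{eq:Phi}
 \E\,\Phi(z+\sigma W_1)=1-\cos(z/R),\qquad\E\,\Phi'(z+\sigma W_1)=R^{-1}\sin(z/R).
\end{equation}
With $\ell_\vartheta$ from the linear menu of $(\beta^\star,w^\star)$, offer the contracts
\[
 S_\vartheta=\ell_\vartheta+\eps\chi(\vartheta)\,\Phi\big(Z_1-m(\vartheta)\big),\qquad\vartheta\in\Theta .
\]
Their values are continuous in $\vartheta$, so optimal choices exist. Fix $(\theta,\gamma)$ and an optimal choice $(\vartheta,x,y)$. All error terms below are uniform in these data and in time and state.

\emph{Step 1: first estimates.} By Lemma~\ref{lem:linear}(b), \eqref{eq:J} and \eqref{eq:Phi}, any contract $S_{\vartheta'}$ has value
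\[
 w^\star(\theta)-J(\theta,\vartheta')+O\big(\eps(\theta-\vartheta')^2+\eps^2\big),
\]
and $J(\theta,\vartheta')\ge(\theta-\vartheta')^2/M$. Hence the agent obtains $w^\star(\theta)+O(\eps^2)$, and $\vartheta=\theta+O(\eps)$. The bound $\tilde\E\Delta=O(\eps^2)$ gives $\gamma(x-y^\star(\theta))^2=O(\eps^2)$.

Now move $y$ towards any other drift process, keeping $W$ fixed. The first-order condition shows that $y_t$ maximises $\E^\Q_t[S'_\vartheta(Z_1)]\,y-L(x,y)$. The conditional expectation is $\beta^\star(\theta)+O(\eps)$, and so is $L_y(x,y^\star(\theta))$. Thus $y_t=y^\star(\theta)+O(\eps)$ is interior, and Proposition~\ref{prop:rep} gives
\begin{equation}\label{eq:bt}
 b_t=C_y(\theta,y_t)+\frac\gamma{\theta^2}(y_t-x)=\beta^\star(\vartheta)+\eps\chi(\vartheta)\phi_t,
 \qquad\phi_t=\E_t^\Q\,\Phi'\big(Z_1-m(\vartheta)\big).
\end{equation}
Optimality of the plan gives \eqref{eq:plan}; if $\gamma=0$, the plan is irrelevant and we choose it in this way. Under $\Q$ the drift of $Z$ is $m(\vartheta)+O(\eps)$. By \eqref{eq:Phi}, the $\Q$-means of $\Phi$ and $\Phi'$ at $Z_1-m(\vartheta)$ are therefore $O(\eps)$. In particular, $\E^\Q b_t=\beta^\star(\vartheta)+O(\eps^2)$.

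\emph{Step 2: the choice of contract.} We claim that $\vartheta=\theta+O(\eps^2)$ and $x=y^\star(\theta)+O(\eps^2)$. If $\vartheta$ is an endpoint of $\Theta$, then $S_\vartheta$ and $S_\theta$ are both linear for small $\eps$, so $\vartheta=\theta$ and the claim holds. Otherwise the first-order condition in $\vartheta$ is
\[
 (\beta^\star)'(\vartheta)\,\E^\Q[Z_1-m(\vartheta)]+\eps\,\E^\Q[\chi'\Phi-\chi m'\Phi']=0 .
\]
Hence $\E^\Q Z_1=m(\vartheta)+O(\eps^2)$. Since also $\E^\Q Z_1=x-R\beta^\star(\vartheta)+O(\eps^2)$, we get $x=y^\star(\vartheta)+O(\eps^2)$. Averaging \eqref{eq:bt} over time and under $\Q$ gives $C_y(\theta,x)=\beta^\star(\vartheta)+O(\eps^2)$. As $C_y(\vartheta,y^\star(\vartheta))=\beta^\star(\vartheta)$ and $C_{y\theta}<0$, the claim follows.

\emph{Step 3: the gain.} Evaluate $\beta^\star$, $y^\star$ and $\chi$ at $\theta$, and $c''$ at $y^\star/\theta$. Equation \eqref{eq:bt} now gives
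\[
 b_t=\beta^\star+\eps\chi\phi_t+O(\eps^2),\qquad
 y_t=y^\star+\frac{\theta^2\eps\chi\phi_t}{c''+\gamma}+O(\eps^2).
\]
Let $W^\Q$ be the Brownian motion that drives $Z$ under $\Q$. Then
\[
 Z_1-m(\vartheta)=R\beta^\star t+\sigma W_t+\sigma(W_1^\Q-W_t^\Q)+O(\eps),
\]
so $\E\phi_t=R^{-1}\sin(\beta^\star t)+O(\eps)$ by \eqref{eq:Phi}. Substituting in \eqref{eq:surplus} and using $1-\beta^\star=R\beta^\star\kappa$, we find that the profit is
\[
 s^\star-w^\star+\eps\chi\,(1-\cos\beta^\star)\,\frac{\gamma^\star-\gamma}{c''+\gamma}+O(\eps^2).
\]
On the support of $\chi$, the last fraction is positive uniformly in $\gamma\le\bar\gamma$. Adding a constant $M\eps^2$ to all contracts secures (PC) and changes no choice. For small $\eps>0$ the guarantee therefore exceeds $V$.
\end{proof}

\end{document}
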